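# A Short Proof of Work-Efficient Parallel Nucleus Hierarchy Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(r,s)$ nucleus decomposition arranges the dense parts of a graph in a hierarchy. For constants $r<s$ and graphs with $n$ vertices and $m=\Omega(n)$ edges, Shi, Dhulipala, and Shun proved that this hierarchy can be built in $O(m\alpha^{s-2})$ expected work and $O(k\log n+\rho\log n+\log^2 n)$ span with high probability. Here $\alpha$ is the arboricity, $k$ is the largest core number, and $\rho$ is the peeling complexity. This paper gives a shorter proof in the same setting, the work-span model with unit-cost atomic operations. One recursion computes both the core numbers and the hierarchy. It revisits every surviving $r$-clique at every level, which is affordable because an $r$-clique contained in $d$ $s$-cliques survives at most $d$ levels. After the cliques are listed and indexed, it needs only array operations and graph connectivity. The proof also removes the $k\log n$ term from the span.

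## 1 Introduction

Dense regions of a graph are often nested, and the nesting can be as informative as the regions themselves. The *nucleus decomposition* of Sarıyüce et al. [11] describes both. Informally, a $c$-$(r,s)$ nucleus is a maximal connected family of $s$-cliques that covers each of its $r$-cliques at least $c$ times. As $c$ varies, the nuclei form a forest under inclusion, called the *nucleus hierarchy*.

Shi, Dhulipala, and Shun gave the first work-efficient parallel construction of this forest. For constant $r$ and $s$ and $m=\Omega(n)$, their main theorem [14, Theorem 5.1] gives $O(m\alpha^{s-2})$ expected work and $O(k\log n+\rho\log n+\log^2 n)$ span with high probability (w.h.p.). Their algorithm obtains the core numbers from an earlier algorithm [13] and then contracts components level by level. Each contraction must be reported to all levels still to come. Most of their data structures, and most of their proof, serve to make these reports cheap.

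We show that nothing has to be contracted or reported. A level can afford to spend constant work on *every* $r$-clique in its core, including those merged long ago. It can therefore take the whole partition found at the previous level, write it down as a set of stars, add its own $s$-cliques, and run connectivity.

In the setting of [13, 14], which includes unit-cost atomic operations, our contributions are:

- A short proof of the bounds of [14, Theorem 5.1], by a different algorithm. The proof includes the computation of the core numbers and uses no result of [13] or [14].
- A span bound of $O(\rho\log n+\log^2 n)$ w.h.p., with the same expected work, which needs no additional argument.

We do not address the approximation algorithm or the implementations in [14].

## 2 Related Work

Sarıyüce et al. [11] define nuclei and compute core numbers by extending the peeling algorithm of Matula and Beck [9] to a hypergraph of cliques. They identify nuclei with connected components of cores and build the forest in decreasing order of core number. Sarıyüce and Pinar [10] give sequential constructions based on union-find. Shi et al. parallelize the computation of core numbers with a bucketing structure [13], and then the hierarchy [14]. Recent work of Zhang et al. [15] uses counting to avoid enumerating the $s$-cliques. We know of no proof of the parallel hierarchy bound for general $(r,s)$ other than the one in [14].

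For $(r,s)=(1,2)$, Chu et al. [2] and Chen et al. [1] build the hierarchy in parallel using union-find. Like ours, the algorithm of Chen et al. visits only the core numbers that occur.

Our proof borrows three ideas:

- Calling linear-work connectivity once per level is due to Shi et al. [14].
- Liu et al. [8, Theorem 3.1] show that $k$-core peeling needs no buckets, because rescanning all survivors at each level costs only the sum of the degrees. Our peeling routine is the hypergraph version of their framework. The same inequality appears in [14], where it pays for one of the update loops.
- Replacing a subgraph by a forest with the same components is the standard sparse certificate for connectivity (see, e.g., [3]).

What we add is the observation that the rescanning budget also pays for rebuilding the certificate at every level. Peeling and hierarchy construction then become the two halves of one recursion, with one cost analysis.

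## 3 Preliminaries

**Model of Computation.** The *work* of a computation counts its operations, and its *span* is the length of its longest chain of dependencies [7]. Concurrent reads and writes, compare-and-swap, and fetch-and-add have unit cost. This is the model stated in [13], whose algorithm is the first step of [14]. Fetch-and-add returns the old value, and compare-and-swap reports whether it succeeded. A bound $O(f)$ holds *w.h.p.* if, for every $\gamma\ge1$, the bound $O(\gamma f)$ holds with probability at least $1-n^{-\gamma}$.

**Graph Notation and Definitions.** Let $G$ be a simple undirected graph with $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha$. Fix constants $1\le r<s$, and let $n_r$ and $n_s$ count the $r$-cliques and $s$-cliques of $G$.

We work in the hypergraph $\mathcal H$ whose vertices are the $r$-cliques. Each $s$-clique is a hyperedge, consisting of the $\binom sr$ $r$-cliques inside it. From now on, "vertex" means a vertex of $\mathcal H$. For a vertex set $X$, the hypergraph $\mathcal H[X]$ consists of $X$ and the hyperedges entirely inside $X$. We write $\deg_X(R)$ for the degree of $R$ in $\mathcal H[X]$, and $\deg(R)$ for its degree in $\mathcal H$.

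The ***$c$-core*** $C_c$ is the largest set $X$ with $\deg_X(R)\ge c$ for all $R\in X$. It exists because this property is closed under unions, and $C_0\supseteq C_1\supseteq\cdots$. The ***core number*** $\kappa(R)$ is the largest $c$ with $R\in C_c$, and $k=\max_R\kappa(R)$.

For $c\ge1$, a ***$c$-nucleus*** is a connected component of $\mathcal H[C_c]$, which we identify with its vertex set. This agrees with the definition in [11]. Indeed, a connected family of $s$-cliques that covers each of its $r$-cliques at least $c$ times lies within one such component, and the hyperedges of each component form such a family.

The ***level*** of a nucleus $K$ is $\ell=\min_{R\in K}\kappa(R)$. If $K$ is a $c$-nucleus, then $K\subseteq C_\ell\subseteq C_c$, so $K$ is also an $\ell$-nucleus.

The ***hierarchy*** has a leaf for each $r$-clique and a node for each distinct nucleus, labeled with its level. The parent of a leaf is the smallest nucleus containing it, and the parent of a nucleus is the smallest nucleus properly containing it, when these exist.

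The ***peeling complexity*** $\rho=\rho_{(r,s)}(G)$ is the number of rounds taken to empty $\mathcal H$ if each round deletes all vertices of minimum degree, together with their hyperedges. Bucketing implementations treat degrees that have dropped below the current core number as equal to it. Our bounds hold with or without this convention.

**Parallel Primitives.** We use three standard results, all of which are also used in [14].

1. *Arrays and hashing.* Prefix sums, filtering, and finding a minimum on $x$ items take $O(x)$ work and $O(\log x)$ span [7]. A batch of $x$ hash table operations takes $O(x)$ expected work and $O(\log x)$ span with high probability in $x$ [5].
2. *Clique listing.* For constant $j\ge2$, the graph $G$ has $O(m\alpha^{j-2})$ $j$-cliques. They can be listed in $O(m\alpha^{j-2})$ expected work and $O(\log^2 n)$ span w.h.p. [12].
3. *Connectivity.* Given a graph with $x\ge2$ vertices and edges in total, one can label each vertex with a representative vertex of its component. The output is always correct, and with probability at least $1-1/x$ the computation takes $O(x)$ work and $O(\log x)$ span [4, 6].

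Our connectivity instances can be much smaller than $n$, so we restart any run that exceeds these bounds. The expected work is then $O(x)$, and $\lceil\gamma\log n/\log x\rceil$ runs all fail with probability at most $n^{-\gamma}$. Hence the span is $O(\log n)$ w.h.p. whenever $x\le n^{O(1)}$.

## 4 Overview of Contributions

Let $X$ be a core, let $Y$ be the next smaller core, and let $D$ be the set of hyperedges destroyed when $X$ is peeled down to $Y$. The proof rests on two facts.

First, the components of $\mathcal H[X]$ are determined by $D$ and the components of $\mathcal H[Y]$. We can record the latter with one edge from each vertex to its representative. So the components of $\mathcal H[X]$ cost one connectivity call of size $O(|X|+|D|)$.

Second, these sizes sum to $O(n_s)$. The sets $D$ are disjoint, and

$$\sum_{c\ge1}|C_c|\;=\;\sum_R\kappa(R)\;\le\;\sum_R\deg(R)\;=\;\binom sr n_s. \tag{1}$$

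## 5 Nucleus Decomposition Hierarchy

**Our Algorithm.** Algorithm 1 peels on the way into the recursion and builds the forest on the way out. For a vertex $R$, the counter `d[R]` is the number of live hyperedges containing it, `rep[R]` is the representative of its current component, and `top[R]` is the root of its current tree. A *star* on a set joins one member to all the others.

```
Algorithm 1: Core numbers and nucleus hierarchy

 1  list the r-cliques and s-cliques, and build the incidence lists of ℋ
 2  for all R, S:  d[R] ← deg(R);  κ[R] ← 0;  top[R] ← leaf R;  live[S] ← true
 3  BUILD({R : d[R] > 0})

 4  procedure BUILD(X)
 5      if X = ∅ then return
 6      c ← min{d[R] : R ∈ X}
 7      D ← PEEL(X, c);  Y ← {R ∈ X : d[R] > c};  κ[R] ← c for all R ∈ X∖Y
 8      BUILD(Y)
 9      H ← the graph on X with a star on each S ∈ D
            and an edge {R, rep[R]} for each R ∈ Y
10      run connectivity on H, and store the representatives in rep
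11      parfor each component K of H with K ⊄ Y
12          create a node v with label c
13          parfor R ∈ K:  parent[top[R]] ← v;  top[R] ← v

14  procedure PEEL(X, c)
15      A ← {R ∈ X : d[R] = c};  D ← ∅
16      while A ≠ ∅                        ▷ one round, which deletes A
17          A′ ← ∅
18          parfor each R ∈ A and each hyperedge S containing R
19              if compare-and-swap(live[S], true, false) then
20                  append S to D
21                  for each Q ∈ S
22                      if fetch-and-add(d[Q], −1) = c+1 then append Q to A′
23          A ← A′
24      return D
```

For an example with $(r,s)=(1,3)$, take two disjoint copies of $K_4$. Add a triangle $abx$, where $a$ is in the first copy, $b$ is in the second, and $x$ is new. The first call has $c=1$ and deletes $x$, so $D=\{abx\}$. The second call has $c=3$, deletes everything else, and creates one node for each $K_4$. Back in the first call, $H$ consists of a star on each $K_4$ and a star on $abx$. It is connected, so the two nodes and the leaf $x$ receive a common parent with label 1.

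**Correctness.** Say that a call BUILD$(X)$ is *valid* if, when it starts, $X=C_b$ for some $b\ge1$, the live hyperedges are those of $\mathcal H[X]$, and $d[R]=\deg_X(R)$ for all $R\in X$. The call on Line 3 is valid with $b=1$.

**Lemma 5.1.** *In a valid call with $X\neq\emptyset$, we have $X=C_c$ and $Y=C_{c+1}\subsetneq X$. The set $D$ consists of the hyperedges of $\mathcal H[X]$ that are not in $\mathcal H[Y]$. Each vertex of $X\setminus Y$ enters $A$ exactly once, and the call* BUILD$(Y)$ *is valid.*

*Proof.* The hypergraph $\mathcal H[X]$ has minimum degree $c\ge b$, so $X\subseteq C_c\subseteq C_b=X$.

Line 19 lets each hyperedge be destroyed only once. Thus, between rounds, the live hyperedges are those with no deleted vertex, and $d$ holds the degrees with respect to them. A vertex enters $A$ when its counter starts at $c$ or falls from $c+1$ to $c$, which happens at most once. So each round deletes exactly the remaining vertices of degree at most $c$, the first round deletes at least one, and $Y$ is the set of survivors.

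Every survivor has degree at least $c+1$ in $\mathcal H[Y]$, so $Y\subseteq C_{c+1}$. Conversely, while all of $C_{c+1}$ is present, its vertices have degree at least $c+1$, so no round can be the first to delete one of them. Hence $Y=C_{c+1}$. The claims about $D$ and validity follow from the description of the live hyperedges. ∎

In particular, all calls are valid, $c$ strictly increases from one call to the next, and Line 7 assigns the correct core numbers.

**Lemma 5.2.** *When* BUILD$(X)$ *returns:*

1. *`rep` maps all vertices of each component of $\mathcal H[X]$ to one member of that component;*
2. *the nodes created so far form the hierarchy of the nuclei contained in $X$, and for each $R\in X$, `top[R]` is the node of the component of $R$ in $\mathcal H[X]$.*

*Proof.* We use induction on $|X|$. The empty case is trivial, so assume both claims for $Y$.

By Lemma 5.1, the hyperedges of $\mathcal H[X]$ are those in $D$ and those of $\mathcal H[Y]$. In $H$, the stars connect the same vertices as the former, and the edges $\{R,\mathrm{rep}[R]\}$ connect the same vertices as the latter. So $H$ and $\mathcal H[X]$ have the same components, which proves claim 1.

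A component of $\mathcal H[X]$ that lies inside $Y$ is also a component of $\mathcal H[Y]$, so its node and its `top` pointers are already correct. The nuclei contained in $X$ but not in $Y$ are those of level $c$. These are exactly the components $K\not\subseteq Y$, for which Line 12 creates nodes. Every nucleus properly inside such a $K$ therefore lies in $Y$. So the children of $K$ are the components of $\mathcal H[Y]$ inside $K$ and the leaves in $K\setminus Y$. These are precisely the values `top[R]` for $R\in K$, which Line 13 attaches to the new node and then updates. ∎

**Theoretical Efficiency.** It remains to add up the costs.

**Theorem 5.3.** *Let $1\le r<s$ be constants, and let $G$ have $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha$. In the model of Section 3, Algorithm 1 computes the core numbers and the $(r,s)$ nucleus hierarchy of $G$ in $O(m\alpha^{s-2})$ expected work and $O(\rho_{(r,s)}(G)\log n+\log^2 n)$ span w.h.p.*

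*Proof.* Every nucleus lies in $C_1$, so correctness follows from Lemmas 5.1 and 5.2.

*Setup.* We list the cliques, number the $r$-cliques, and look up the members of each hyperedge in a hash table, padded to size at least $n$. We then build the incidence lists by counting with fetch-and-add and taking prefix sums. Since $n_r+n_s=O(m\alpha^{s-2})$, this takes $O(m\alpha^{s-2})$ expected work and $O(\log^2 n)$ span w.h.p. The successive sets $A$ share one array of length $n_r$, and the successive sets $D$ share one of length $n_s$, so an append is a single fetch-and-add.

*Work.* Consider one call, excluding its recursion. Lines 6–7 scan $X$ a constant number of times and read the incidence list of each vertex of $X\setminus Y$ once. In particular, $|D|\le\sum_{R\in X\setminus Y}\deg(R)$. We number the vertices of $H$ by their positions in $X$, so that building $H$ and running connectivity take $O(|X|+|D|)$ expected work. Lines 11–13 take three more scans of $X$: the vertices of $X\setminus Y$ flag their representatives, the flagged representatives create nodes, and each vertex with a flagged representative executes Line 13. The expected work of the call is therefore

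$$O\Big(|X|+\sum_{R\in X\setminus Y}\deg(R)\Big).$$

Over all calls, the sets $X$ are distinct cores and the sets $X\setminus Y$ are disjoint. By (1), the total is $O(n_s)=O(m\alpha^{s-2})$.

*Span.* The rounds of PEEL are those of peeling under the bucketing convention. Deleting only the vertices of exactly minimum degree is no faster. Starting from $C_c$, that process also deletes only vertices of degree at most $c$ until it reaches $C_{c+1}$. Degrees can only be smaller in a subset, so by induction on the rounds its survivors contain ours. Thus there are at most $\rho$ rounds in total under either convention.

Every call with $X\neq\emptyset$ performs a round, so there are at most $\rho\le n^r$ such calls. A round has $O(\log n)$ span, and the rest of a call has $O(\log n)$ span w.h.p. A union bound gives $O(\rho\log n)$ span w.h.p. after the setup. ∎

*Remark (a coarser adjacency rule).* Read literally, the pseudocode of [14] joins two $r$-cliques of $C_c$ whenever some $s$-clique of $G$ contains both, even if that $s$-clique has a member outside $C_c$. This can merge distinct nuclei. In our example, it joins the two copies of $K_4$ at level 3.

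The forest defined by this rule can be computed within the same bounds. On Line 9, replace $D$ by the sets $S\cap X$ for all hyperedges $S$ that meet $X\setminus Y$, testing membership in $X$ by $\kappa\ge c$. Each of these sets contains $S\cap Y$, and every other hyperedge has $S\cap X=S\cap Y$. So the induction of Lemma 5.2 applies, with components taken under the coarser rule. There are at most $\sum_{R\in X\setminus Y}\deg(R)$ such sets, so the cost analysis is unchanged.

**Comparison to Prior Work.** The proof in [14] starts from the core number theorem of [13], which depends on a parallel bucketing structure. It then keeps two hash tables for each of the $k$ levels, one holding linked lists of adjacent cliques and one holding component names. Each merge concatenates lists and renames cliques at every lower level, and list ranking later turns the lists into graphs. The analysis has to show that the total length of the lists is preserved, that concatenation is cheap overall, and that a merged clique never reappears. Only then can it charge the updates to the sum of the core numbers.

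In Algorithm 1, a call passes information only to its caller, so these structures and invariants are not needed. Peeling delivers the hyperedges already grouped by level, and inequality (1) pays directly for both the peeling and the hierarchy. Both algorithms store $\Theta(n_s)$ incidences.

The term $k\log n$ disappears because Line 6 skips core numbers that do not occur. It is remarked in [14] that $k\le\rho$, which would make this term redundant, but that inequality can fail. The complete graph has $\rho=1$ and $k=\binom{n-r}{s-r}$. For this graph, the bound of [14] is $O(n^{s-r}\log n)$, while Theorem 5.3 gives $O(\log^2 n)$.

## 6 Conclusion

For constant $r$ and $s$, the cores $C_1,C_2,\ldots$ have total size linear in the number of $s$-cliques. A hierarchy algorithm can therefore rewrite its entire partition at every level and remain work-efficient. This gives a short proof of the theorem of Shi, Dhulipala, and Shun, with a span bound that has no term in the largest core number.
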